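# Efficient and stable segmentation of changing sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-segmentation problem asks for the best piecewise-constant approximation of a sequence with at most $k$ pieces. When one point changes, the known approximation schemes need time at least linear in $k$ to bring the solution up to date. We remove this dependence for the $E_1$ and $E_2$ errors. For sequences of at most $n$ points in $\{0,\dots,U\}^d$, we deterministically maintain an explicit $(1+\epsilon)$-approximate $k$-segmentation under insertions and deletions, in amortized time $d\cdot\mathrm{poly}(\log(ndU)/\epsilon)$. The algorithm uses no extra segments and changes an amortized $O(\epsilon^{-3/2}\log^{5/2}k)$ boundaries per update. For $E_2$ the exponent $3/2$ is optimal: for small $\epsilon$ and large $k$, appending one point can force $\Omega(\min\{k,\epsilon^{-3/2}\})$ changes. The algorithm rests on a form of divide-and-segment whose summaries have size independent of $k$. These summaries also segment any query range for any $k$. For $E_2$, they estimate the optimal error for all $k$ at once in one pass, using $d\cdot\mathrm{poly}(\log(ndU)/\epsilon)$ space.

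## 1 Introduction

A segmentation is often kept for a long time, as a compressed signal, a database histogram or a list of change points. Meanwhile the data change: measurements arrive, expire and are corrected. We would like to keep the segmentation close to optimal at a small cost per change. We would also like most of its boundaries to stay in place.

An optimal $k$-segmentation of $n$ points can be found by dynamic programming in $O(n^2k)$ steps [2]. Terzi and Tsaparas [21] introduced the faster *divide and segment* method, which replaces each block of the sequence by $k$ weighted representatives and then segments the representatives. One round gives a 3-approximation, and their bound grows by a constant factor with each level of recursion. The recursion tree suits changing data, since an update affects one root-to-leaf path. However, every node handles at least $k$ representatives, and one update may replace the whole output.

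In this paper we remove both obstacles and bring the approximation factor down to $1+\epsilon$. We consider the $E_1$ and $E_2$ errors. Time and space bounds are for at most $n$ points in $\{0,\dots,U\}^d$. The notation $\tilde O$ hides a fixed polynomial in $1/\epsilon$ and $\log(ndU)$.

First, we show that a block can be summarized by $\tilde O(1)$ records that serve every $k$ simultaneously. This gives a data structure with worst-case update time $\tilde O(d)$. In the same time it returns the error of a $(1+\epsilon)$-approximate $k$-segmentation of any range, for any $k$. For $E_2$ it also gives a one-pass algorithm that estimates the whole curve of optimal errors in $\tilde O(d)$ space.

Second, we prove that near-optimal segmentations can be repaired by moving few boundaries. Together with the summaries, this yields our main result (Theorem 4.2). An explicit $(1+\epsilon)$-approximate $k$-segmentation can be maintained with amortized time $\tilde O(d)$ and an amortized $O(\epsilon^{-3/2}\log^{5/2}k)$ boundary changes per update.

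Third, we show that for $E_2$ the exponent $3/2$ cannot be improved. For small $\epsilon$ and large $k$, restoring a factor of $1+\epsilon$ after one insertion into an optimally segmented sequence takes $\Theta(\min\{k,\epsilon^{-3/2}\})$ boundary changes in the worst case.

**1.1 Related Work.** The closest work falls into three groups.

The first gives approximation schemes for segmentation. Guha, Koudas and Shim [14] obtain a factor of $1+\epsilon$ in time $O(n+k^3(\epsilon^{-2}+\log n)\log n)$, and Tatti [20] gives a strongly polynomial version. Linear time for all $k$ is known with $O(k)$ segments and a constant factor [1]. The streaming algorithms of [14], the dynamic histograms of Gilbert et al. [13] and the coresets of Rosman et al. [19] use summaries of size at least $k$. Coresets can be maintained under updates [15], but the solution must then be recomputed from the coreset. We know of no earlier method that maintains a $(1+\epsilon)$-approximate $k$-segmentation, or even its error, in time sublinear in $k$.

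The second group rounds dynamic programs. Keeping one solution per cell of a geometric grid is the approximate Pareto set of [18]. Such sets are combined along a balanced tree by Chan [9], and dynamically by Henzinger, Neumann, Räcke and Schmid [16]. We use this scheme. Segments that cross block borders need an additional argument, in the spirit of smooth histograms [8, 7]. The scheme does not by itself maintain an explicit solution, and for knapsack this is impossible in polylogarithmic time [16].

The third group is consistent clustering, initiated in [17]. Under insertions and deletions, constant factors with few changes of centers are known [6, 4, 5], and worst-case bounds are studied in [11]. A factor of $1+\epsilon$ is known for insertions only [10]. We borrow two ideas from this work. One is the dichotomy of Fichtenberger et al. [12]: either many centers can be removed cheaply, or most of them pair up with optimal centers. The other is the hierarchy of solutions with decreasing slack of Bhattacharya et al. [6]. Their solutions are nested, and each level loses a constant multiple of the optimum. Ours are not nested, and an exchange argument makes the loss per level arbitrarily small.

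**1.2 Roadmap.** Section 2 gives the definitions. Section 3 constructs the summaries. Section 4 proves the repair theorem and describes the dynamic algorithm. Section 5 gives the lower bound. Section 6 treats segmented regression, and Section 7 concludes.

## 2 Preliminaries

A *sequence* $T$ is a finite set of points with distinct real time stamps and values in $\mathbb R^d$. A *segmentation* is a finite set $S$ of real numbers, called *boundaries*. They cut the time axis into *segments*, which are closed on the left and may contain no points. We call $S$ a *$k$-segmentation* if $|S|\le k-1$.

Fix $p\in\{1,2\}$ and let $\|\cdot\|$ be the $\ell_p$ norm. For a set $A$ of points put
$$F_A(\mu)=\sum_{t\in A}\|t-\mu\|^p,\qquad c(A)=\min_\mu F_A(\mu).$$
A fixed minimizer $\mu_A$ is the *representative* of $A$. The *cost* $C(T,S)$ is the sum of $c$ over the segments, and $\mathrm{OPT}(T,k)$ is the least cost of a $k$-segmentation. A $k$-segmentation is *$\alpha$-approximate* if its cost is at most $\alpha\,\mathrm{OPT}(T,k)$. The error $E_p$ of [21] is $C^{1/p}$, so passing between the two changes $\epsilon$ only by a constant factor.

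FACT 2.1. *The function $c$ is monotone under inclusion, and for all $\mu,\nu$:*

(a) $F_A(\mu)\le c(A)+|A|\,\|\mu-\mu_A\|^p$;

(b) $|A|\,\|\mu-\nu\|^p\le 2F_A(\mu)+2F_A(\nu)$;

(c) $F_A(\mu)\le 2F_A(\nu)+2|A|\,\|\mu-\nu\|^p$.

Part (a) is an identity for $p=2$ and the triangle inequality for $p=1$. Parts (b) and (c) follow from $\|x+y\|^p\le2\|x\|^p+2\|y\|^p$.

**2.1 The dynamic segmentation problem.** An *update* inserts or deletes one point at any time stamp. If it changes the maintained segmentation from $S$ to $S'$, its *recourse* is $|S\triangle S'|$.

PROBLEM 1. (DYNAMIC $k$-SEGMENTATION) *Given $k$, $\epsilon\in(0,1]$ and an initial sequence, maintain a $(1+\epsilon)$-approximate $k$-segmentation under updates, reporting all changes to it.*

For time and space bounds we assume that values lie in $\{0,\dots,U\}^d$, that $n\ge k$ is a known bound on the length, and that arithmetic has unit cost.

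OBSERVATION 1. *For any $T,T'$ and $S$, adding at most $2|T'\setminus T|$ boundaries to $S$ gives a segmentation $S^+$ with $C(T',S^+)\le C(T\cap T',S)\le C(T,S)$.*

*Proof.* Give each point of $T'\setminus T$ its own segment. Splitting a segment never increases the cost. □

## 3 Divide and segment for all $k$ at once

**3.1 The COMBINE algorithm.** Besides $T$, we store a *reference* segmentation $R$ with $|R|=O(n)$. In Section 4 it will be the solution that we want to stay close to.

A *slot* is a time stamp of $T$ or an element of $R$. A *block* $I$ is a set of consecutive slots. A *plan* for $I$ is a subset $P\subseteq I$, regarded as a set of boundaries. Put $\mathrm{dist}(P)=|P\triangle(R\cap I)|$.

A nonempty plan divides the points of $I$ into three parts. Its *head* consists of the points before $\min P$, and its *tail* consists of the points from $\max P$ on. The remaining points form complete segments, whose total cost is the *body cost* $b(P)$.

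For nonempty plans, we say that $P'$ *$\alpha$-dominates* $P$ if
$$|P'|\le|P|,\qquad \mathrm{dist}(P')\le\alpha\,\mathrm{dist}(P),\qquad b(P')\le\alpha\, b(P),$$
and, for all $\mu$,
$$F_{\mathrm{head}(P')}(\mu)\le\alpha F_{\mathrm{head}(P)}(\mu),\qquad F_{\mathrm{tail}(P')}(\mu)\le\alpha F_{\mathrm{tail}(P)}(\mu).$$
The empty plan is dominated by itself only. Domination allows no slack in the number of boundaries, and it increases the cost of the block by a factor of at most $\alpha$. An *$\alpha$-summary* of $I$ is a family of plans that contains an $\alpha$-dominator of every plan. A single slot has a 1-summary with two plans.

Fix $\xi\in(0,1]$. The *class* of a number $y>0$ is $\lfloor\log_{1+\xi}y\rfloor$, and $0$ has a class of its own. The *signature* of a nonempty plan lists the classes of
$$|\mathrm{head}|,\quad c(\mathrm{head}),\quad |\mathrm{tail}|,\quad c(\mathrm{tail}),\quad b,\quad \mathrm{dist}.$$

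**Algorithm 1** COMBINE

*Input:* Summaries $\mathcal F_1,\mathcal F_2$ of adjacent blocks $I_1<I_2$.
*Output:* A summary of $I_1\cup I_2$.

1. Form all plans $P_1\cup P_2$ with $P_1\in\mathcal F_1$ and $P_2\in\mathcal F_2$.
2. For each signature that occurs, keep one plan with the fewest boundaries.
3. Return these plans and the empty plan.

Plans are not stored as lists. The *record* of a plan holds $|P|$, $\mathrm{dist}(P)$, $b(P)$, $\min P$, $\max P$ and pointers to the records of $P_1$ and $P_2$.

**3.2 Analysis of the algorithm.** A head will later be joined to unknown points on its left. The next lemma shows that two numbers nearly determine its effect.

LEMMA 3.1. *If $A\subseteq A'$, $|A'|\le(1+\xi)|A|$ and $c(A')\le(1+\xi)c(A)$, then $F_{A'}(\mu)\le(1+14\xi)F_A(\mu)$ for all $\mu$.*

*Proof.* Let $B=A'\setminus A$ and $\nu=\mu_{A'}$. Then
$$F_B(\nu)=c(A')-F_A(\nu)\le\xi c(A)\le\xi F_A(\mu).$$
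Also $F_A(\nu)\le c(A')\le2F_A(\mu)$, so Fact 2.1(b) gives $|B|\,\|\mu-\nu\|^p\le6\xi F_A(\mu)$. By Fact 2.1(c), $F_B(\mu)\le14\xi F_A(\mu)$. □

LEMMA 3.2. *Given two $\alpha$-summaries, COMBINE returns a $(1+14\xi)\alpha$-summary with $O(\Lambda^4)$ plans, where $\Lambda=\xi^{-1}\log(ndU)$.*

*Proof.* Let $P=P_1\cup P_2$ be any plan, and let $P_i'\in\mathcal F_i$ $\alpha$-dominate $P_i$. We claim that $P_1'\cup P_2'$ $\alpha$-dominates $P$. Sizes and distances add. If both $P_i$ are nonempty, the head comes from $P_1$, the tail comes from $P_2$, and
$$b(P)=b(P_1)+b(P_2)+\min_\mu\big(F_{\mathrm{tail}(P_1)}(\mu)+F_{\mathrm{head}(P_2)}(\mu)\big).$$
Each term grows by a factor of at most $\alpha$. If exactly one $P_i$ is empty, the same points are added to both heads or to both tails. If both are empty, so are both $P'_i$. This proves the claim.

The heads of two plans for one block are nested, and so are their tails. By Lemma 3.1, the plan kept in Step 2 therefore $(1+14\xi)$-dominates every candidate with its signature. Domination factors multiply, which gives the stated factor.

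Nonzero costs lie between $1/2$ and $ndU^2$, so each of the six quantities has $O(\Lambda)$ classes. As a head grows, its size and its cost are both nondecreasing. Hence their pair of classes takes only $O(\Lambda)$ values. The same holds for tails. □

THEOREM 3.1. *For $E_1$ and $E_2$, the pair $(T,R)$ can be preprocessed deterministically in time $\tilde O(dn)$ so that each of the following takes worst-case time $\tilde O(d)$.*

(a) *Insert or delete a point of $T$ or an element of $R$.*

(b) *Given a time interval and any $k$, return the cost of a $(1+\epsilon)$-approximate $k$-segmentation of the points in that interval. Listing its boundaries takes $O(k\log n)$ further time.*

(c) $\mathrm{NEAR}(k,r)$: *provided that some $k$-segmentation $S$ has $|S\triangle R|\le r$, find a $k$-segmentation $P$ with $|P\triangle R|\le2r$ and $C(T,P)\le(1+\epsilon)C(T,S)$ for every such $S$. Listing $P\triangle R$ takes $O(r\log n)$ further time.*

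*Proof.* We first need $c(A)$ for the points $A$ of any time interval. For $p=2$, keep counts, sums and sums of squares in a balanced search tree. For $p=1$, keep a binary trie of the values of each coordinate. Each trie node holds its points in a balanced tree ordered by time, with counts and sums. One descent of the trie finds the median of the interval and the sum of deviations from it. In both cases queries and updates take time $\tilde O(d)$.

Store the slots at the leaves of an AVL tree, and compute the summary of each inner node by COMBINE. One call evaluates $O(\Lambda^8)$ interval costs, and an update recomputes $O(\log n)$ nodes. A query interval is a union of $O(\log n)$ nodes, whose summaries we combine from left to right. Every summary thus results from $O(\log n)$ levels of COMBINE. With a suitable $\xi=\Theta(\epsilon/\log n)$, all of them are $(1+\epsilon)$-summaries.

For (b), return the cheapest plan with at most $k-1$ boundaries. List it by following pointers into nonempty plans only.

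For (c), we may assume that $S$ consists of slots. Indeed, each boundary that is not a slot can be moved right to the next time stamp, or dropped if there is none. This preserves the cost and increases neither $|S|$ nor $|S\triangle R|$. Return the cheapest plan at the root with $|P|\le k-1$ and $\mathrm{dist}(P)\le2r$. List $P\triangle R$ by following pointers only into plans of positive distance. □

THEOREM 3.2. *For $E_2$, there is a deterministic algorithm that reads the points once in time order and uses $O(d\epsilon^{-3}\log^4n\log^3(ndU))$ words of $O(\log(ndU/\epsilon))$ bits. For the prefix $T$ read so far and any $k$, it can return a number between $\mathrm{OPT}(T,k)$ and $(1+\epsilon)\mathrm{OPT}(T,k)$.*

*Proof.* Take $R=\emptyset$, and omit the pointers and all conditions on $\mathrm{dist}$. Summaries then have $O(\Lambda^3)$ records. Store the count, sum and sum of squares of each block, head and tail, so that COMBINE needs no access to the data. As in [3], keep at most one block of each length $2^i$, and combine blocks of equal length. A query combines the $O(\log n)$ current summaries and proceeds as in Theorem 3.1(b).

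To bound the word length, round the cost of each completed segment up to a multiple of $\xi/2$. Stored body costs are then within a factor $1+\xi$ of the true ones. Lemma 3.2 still holds, because $(1+\xi)^2\le1+14\xi$. □

## 4 Maintaining an explicit segmentation

The plan at the root may change completely after an update. For exact optima this is unavoidable.

EXAMPLE 1. *Let $p=2$. The optimal $k$-segmentation of $1,2,\dots,2k$ consists of consecutive pairs. After deleting $1$ and appending $2k+1$, every optimal boundary has moved. Yet the old boundaries are still $(1+2/k)$-approximate.*

**4.1 Repairing a segmentation.** We will splice two segmentations together without adding boundaries. This is cheap where a segment of one nearly coincides with a segment of the other. We write $AB$ for $A\cup B$.

LEMMA 4.1. *Let $A,B,D$ be disjoint, with $B\neq\emptyset$ and $|A|,|D|\le\rho|B|$ for some $\rho\le1/4$. Put $\Sigma_1=c(AB)+c(BD)$ and $\Sigma_2=c(B)+c(ABD)$. Then $|\Sigma_1-\Sigma_2|\le4\rho\min\{\Sigma_1,\Sigma_2\}$.*

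*Proof.* Let $p=1$, and let $\{X,Y\}$ be either of the two pairs of sets. Moving $D$ from one set to the other gives the other pair. If we keep the representatives, the cost rises by at most
$$|D|\,\|\mu_X-\mu_Y\|\le\rho\big(F_B(\mu_X)+F_B(\mu_Y)\big)\le\rho\big(c(X)+c(Y)\big).$$

Let $p=2$, and place the origin at $\mu_B$. Let $a$ and $z$ be the sums of the values in $A$ and in $D$, and let $q=F_{AD}(0)$. Then
$$\Sigma_1=2c(B)+q-\frac{\|a\|^2}{|AB|}-\frac{\|z\|^2}{|BD|},\qquad \Sigma_2=2c(B)+q-\frac{\|a+z\|^2}{|ABD|}.$$
By Cauchy–Schwarz, $\|a\|^2+\|z\|^2\le\rho|B|q$. So both sums lie between $2c(B)+(1-2\rho)q$ and $2c(B)+q$. They differ by at most $2\rho q$, and both are at least $q/2$. □

THEOREM 4.1. (REPAIR) *There is an absolute constant $c_0\ge2$ such that the following holds for $E_1$ and $E_2$ and arbitrary real values. Let $k\ge k'$ and $\mathrm{OPT}(T,k)\le\mathrm{OPT}(T',k')$. Let $N\ge\max\{1,\,k-k',\,2|T\triangle T'|\}$ be an integer, and let $\delta\in(0,1]$. If $S$ is an $\alpha$-approximate $k$-segmentation of $T$ with $1\le\alpha\le2$, then $T'$ has an $(\alpha+\delta)$-approximate $k'$-segmentation $S'$ with*
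$$|S\triangle S'|\le c_0N\delta^{-3/2}.$$

*Proof.* Let $V=\mathrm{OPT}(T',k')$. Fix any $\Gamma>V$ and put $\lambda=\delta\Gamma/N$. We find a $k'$-segmentation $S'$ with
$$|S\triangle S'|=O(N\delta^{-3/2}),\qquad C(T',S')\le\alpha V+O(\delta\Gamma).$$
Since $C(T',\cdot)$ takes finitely many values, we may then let $\Gamma$ decrease to $V$. Rescaling $\delta$ gives the theorem.

Let $S^*$ be an optimal $k'$-segmentation of $T'$. By shifting its boundaries slightly to the left, assume that $S\cap S^*=\emptyset$. Call the boundaries and segments of $S$ *red*, and those of $S^*$ *blue*. The segments of $S\cup S^*$ are *cells*. Points of $T\cap T'$ are *clean*, and points of $T\triangle T'$ are *dirty*. In Steps 1–3, sizes, costs and representatives of segments and cells refer to clean points only.

For a red boundary $x$ between red segments $X$ and $X'$, let
$$\Delta_x=c(XX')-c(X)-c(X').$$
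Call $x$ *cheap* if $\Delta_x\le\lambda$.

*Step 1: the easy cases.* If $|S|<k'-N$, Observation 1 gives $S'$ directly.

Suppose next that at least $4N$ boundaries are cheap. Remove $2N$ of them, no two consecutive in $S$. The cost on clean points rises by at most $2N\lambda=2\delta\Gamma$. Now apply Observation 1, which adds at most $N$ boundaries. The result has at most $k-1-N\le k'-1$ boundaries, costs at most $\alpha V+2\delta\Gamma$ on $T'$, and differs from $S$ in at most $3N$ boundaries.

From now on, fewer than $4N$ boundaries are cheap, and $|S^*|\le|S|+N$.

*Step 2: most boundaries come in pairs.* Give each clean point $t$ the *charge* $\|t-g\|^p+\|t-h\|^p$, where $g$ and $h$ are the representatives of its red and blue segments. The total charge is at most $C(T,S)+V\le3\Gamma$. Let $\tau_x$ be the charge in the two red segments next to $x$. Then
$$\sum_{x\in S}\tau_x\le6\Gamma. \tag{4.1}$$

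Let $L_x$ be the smaller of the two cells next to $x$, with ties broken arbitrarily. We claim that
$$|L_x|\,\Delta_x\le4\tau_x\min\{|X|,|X'|\}. \tag{4.2}$$
This is trivial if $|L_x|=0$. Otherwise, both cells lie in one blue segment, with representative $h$. Applying Fact 2.1(b) to each cell gives
$$|L_x|\,\|\mu_X-\mu_{X'}\|^p\le2|L_x|\big(\|\mu_X-h\|^p+\|\mu_{X'}-h\|^p\big)\le4\tau_x.$$
By Fact 2.1(a), $\Delta_x\le\min\{|X|,|X'|\}\,\|\mu_X-\mu_{X'}\|^p$. This proves (4.2).

Call $x$ *regular* if it is not cheap and $\tau_x\le\lambda/24$. By (4.1), only $O(N/\delta)$ red boundaries are not regular. For a regular $x$, both $X$ and $X'$ are nonempty since $\Delta_x>0$, and
$$|L_x|\le\eta_x\min\{|X|,|X'|\},\qquad\text{where }\eta_x=4\tau_x/\lambda\le1/6. \tag{4.3}$$
Thus $L_x$ is not a whole red segment, and its other end is a blue boundary. This boundary and $x$ form a *pair*.

The pairs are disjoint. If $x$ and $y$ shared a blue boundary, then $L_x$ and $L_y$ would make up the red segment between them, contrary to (4.3). Since $|S^*|\le|S|+N$, only $O(N/\delta)$ boundaries of either color are unpaired.

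*Step 3: where to splice.* A *run* is a maximal sequence of consecutive pairs with no unpaired boundary and no dirty point in the interval from its first boundary to its last. There are $O(N/\delta)$ runs, and at most $N$ pairs belong to no run.

Call a pair *small* if its red boundary has $\tau_x\le\sqrt\delta\,\lambda$, and *large* otherwise. By (4.1), at most $6N\delta^{-3/2}$ pairs are large. A *gate* is the cell between two consecutive pairs of a run that are both small.

Consider a gate $B$ between pairs with red boundaries $x$ and $y$. Its neighboring cells are $A=L_x$ and $D=L_y$. The red segment containing $B$ has ends $x$ and $y$, so it lies inside $ABD$. With $\eta=\max\{\eta_x,\eta_y\}$, (4.3) gives $|A|,|D|\le\eta|ABD|$. Hence $|B|\ge\frac23|ABD|>0$, and Lemma 4.1 applies with
$$\rho=\tfrac32\eta\le\min\{1/4,\,6\sqrt\delta\}.$$
The red and blue segments containing $B$ form one of the pairs of sets $\{AB,BD\}$ and $\{B,ABD\}$. Their total cost is at most the charge in $ABD$, which is at most $\tau_x+\tau_y\le2\sqrt\delta\lambda$. Therefore, at every gate,
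$$|\Sigma_1-\Sigma_2|\le48\,\delta\lambda. \tag{4.4}$$

In each run with at least two gates, *choose* the first and the last gate. The boundaries between them are *inner*. All remaining boundaries are *outer*.

Before the first gate of a run, no two consecutive pairs are both small. The same holds after the last gate, and throughout a run without gates. So a run with $j$ large pairs has at most $2j+2$ outer pairs. In total there are $O(N\delta^{-3/2})$ outer boundaries.

*Step 4: the exchange.* Put
$$S'=\{\text{inner red}\}\cup\{\text{outer blue}\},\qquad S''=\{\text{inner blue}\}\cup\{\text{outer red}\}.$$
Inner boundaries come in pairs, so $|S'|=|S^*|\le k'-1$ and $|S''|=|S|\le k-1$. The set $S\triangle S'$ consists of the outer boundaries, so it has the required size.

We compare $C(T',S')+C(T,S'')$ with $C(T',S^*)+C(T,S)$. Removing the chosen gates leaves regions that are alternately outer and inner. A segment of any of the four segmentations either lies in one region or contains exactly one chosen gate.

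- In an outer region, $S'$ agrees with $S^*$ and $S''$ agrees with $S$. These terms cancel.
- In an inner region, $S'$ agrees with $S$ and $S''$ agrees with $S^*$. There are no dirty points, so these terms also cancel.
- At a chosen gate $B$, each of the two adjacent pairs gives one boundary to $S'$ and one to $S''$. So their segments containing $B$ again form $\{AB,BD\}$ or $\{B,ABD\}$. These cells contain no dirty points, and (4.4) applies.

There are $O(N/\delta)$ chosen gates. Hence
$$C(T',S')+C(T,S'')\le V+C(T,S)+O(\delta\Gamma).$$
Finally, $C(T,S'')\ge\mathrm{OPT}(T,k)$, so
$$C(T,S)-C(T,S'')\le(\alpha-1)\mathrm{OPT}(T,k)\le(\alpha-1)V.$$
This gives $C(T',S')\le\alpha V+O(\delta\Gamma)$. □

An insertion cannot decrease the optimum, so we may take $k'=k$ and $N=2$.

COROLLARY 4.1. *After one insertion, an optimal $k$-segmentation can be made $(1+\epsilon)$-approximate by changing $O(\min\{k,\epsilon^{-3/2}\})$ boundaries.*

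**4.2 The dynamic algorithm.** Repairing the same solution after every update would accumulate error. Moreover, a deletion may lower the optimum and expose errors that were negligible before. We therefore keep solutions with spare segments, so that the output is always only $O(\log k)$ repairs away from a fresh solution.

Let $k\ge2$ and $L=\lceil\log_2k\rceil$. For $0\le i\le L$, put
$$\delta=\frac{\epsilon}{4L+2},\qquad k_i=k+2^{i+1}-2,\qquad r_i=c_02^{i+1}\delta^{-3/2}.$$
Level $i$ holds a $k_i$-segmentation $S_i$, which is rebuilt every $2^i$ updates. We set $S_{L+1}=\emptyset$. The output is $S_0$.

We use one copy of the structure of Theorem 3.1, with accuracy $\delta$. Between updates its reference is $R=S_0$. The other levels are stored through the differences $D_i=S_i\triangle S_{i+1}$. To initialize, set $R=\emptyset$ and run Step 4 below with $j=L$.

**Algorithm 2** Processing update number $u\ge1$

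1. Apply the update to $T$.
2. Let $j\le L$ be the largest index such that $2^j$ divides $u$.
3. For $i=0,\dots,j$, set $R\leftarrow R\triangle D_i$. (Now $R=S_{j+1}$.)
4. For $i=j,\dots,0$, let $S_i=\mathrm{NEAR}(k_i,r_i)$, list $D_i\leftarrow S_i\triangle R$, and set $R\leftarrow R\triangle D_i$.
5. Report the net change of $R$.

THEOREM 4.2. *For $E_1$ and $E_2$, $2\le k\le n$, and at most $n$ points in $\{0,\dots,U\}^d$, Algorithm 2 solves Problem 1 deterministically. Initialization takes time $\tilde O(dn)$. For every $u$, the first $u$ updates take total time $\tilde O(du)$ and have total recourse*
$$O\big(u\,\epsilon^{-3/2}\log^{5/2}k\big).$$

*Proof.* Let $\alpha_i=(1+\delta)^{2(L-i)+1}$, so that $\alpha_i\le e^{\epsilon/2}\le1+\epsilon\le2$. We show by induction that $S_i$ is an $\alpha_i$-approximate $k_i$-segmentation at the moment it is built.

For $i=L$ we have $R=\emptyset$ and $k_L\le3\cdot2^L\le r_L$. The distance constraint is vacuous, and the claim follows from Theorem 3.1(c).

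Let $i<L$. Let $T'$ be the current sequence, and let $T$ be the sequence for which $R=S_{i+1}$ was built. They are separated by either $0$ or $2^i$ updates. Put
$$N=2^{i+1}=k_{i+1}-k_i\ge2|T\triangle T'|.$$
Observation 1, with the two sequences interchanged, gives $\mathrm{OPT}(T,k_{i+1})\le\mathrm{OPT}(T',k_i)$. By Theorem 4.1, some $(\alpha_{i+1}+\delta)$-approximate $k_i$-segmentation of $T'$ is within distance $r_i$ of $R$. So NEAR returns a solution with factor at most $(1+\delta)(\alpha_{i+1}+\delta)\le\alpha_i$.

Level $0$ is rebuilt after every update and $k_0=k$. This proves correctness.

We always have $|D_i|\le2r_i$. An update with index $j$ therefore makes $O(2^j\delta^{-3/2})$ changes to $R$, and it calls NEAR $j+1$ times. At most $u/2^j$ of the first $u$ updates have index $j$. The total number of changes to $R$ is thus $O(u(L+1)\delta^{-3/2})$. This bounds the recourse. By Theorem 3.1, it also gives the time bound. □

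## 5 A lower bound on the recourse

We now show that the exponent $3/2$ is necessary, already for $p=2$ and $d=1$. The construction has two kinds of gadget. In a *comb*, one new point frees about $1/\epsilon$ segments. Each freed segment goes to a different *chain*, where it shifts about $\epsilon^{-1/2}$ boundaries.

**5.1 The gadgets.** Let $G$ be a sufficiently large integer, and put
$$W=8G^2,\qquad q=\lfloor G^2/20\rfloor,\qquad \kappa=\frac W{W+1},\qquad \gamma=\frac4{W+2}.$$
A *plateau* $v^W$ consists of $W$ copies of the value $v$. A plateau with one extra point at distance $x$ costs $\kappa x^2$. With two extra points at distances $x$ and $y$ on opposite sides, it costs $\kappa(x^2+y^2)+J(x,y)$, where
$$J(x,y)=\frac{2xy}{W+2}+\frac{x^2+y^2}{(W+1)(W+2)}.$$
The function $J$ is increasing in both arguments, $J(2,1)\ge\gamma$, and $J(2,2)\ge J(2,1)+\gamma$.

Put $\lambda=\kappa G^2+J(2,1)$, so that $|\lambda-G^2|\le1$. In this section only nonempty segments are counted. The *energy* of a segmentation is its cost plus $\lambda$ times its number of segments.

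A *chain* is the sequence
$$-G,\ 0^W,\ 2,\ 4^W,\ 6,\ \dots,\ 4q-2,\ (4q)^W,\ 4q+1.$$
The $q$ single points between plateaus are its *links*. We single out two segmentations, in both of which the last point joins the last plateau.

- In the *open* one, $-G$ is alone and each link joins the plateau on its left. It has $q+2$ segments and cost $\kappa(4q+1)\le\lambda/4$.
- In the *closed* one, $-G$ and each link join the plateau on their right. It has $q+1$ segments and cost $\kappa(4q+1)+\lambda$.

Both have the same energy $\Psi_0$. The *excess* of a segmentation of the chain is its energy minus $\Psi_0$.

LEMMA 5.1. *A segmentation of a chain that is neither open nor closed has excess at least $\gamma$. A segmentation with excess at most $\lambda/10$ has $q+1$ or $q+2$ segments.*

*Proof.* It suffices to consider excess at most $\lambda/10$. With $s$ segments, the cost is then at most $(q+2.35-s)\lambda$. Hence $s\le q+2$.

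Say that a representative *serves* a plateau if their distance is less than 2. Each representative serves at most one plateau, and an unserved plateau costs at least $4W>30\lambda$. If $j\ge1$ plateaus were unserved, then $s\ge q+1-j$, and the cost would be at most $(j+1.35)\lambda<30j\lambda$. This is impossible. So all plateaus are served, $s\in\{q+1,q+2\}$, and the cost is at most $1.35\lambda$.

If $s=q+2$, the cost is at most $0.35\lambda<G^2/2$, so $-G$ is alone. Apart from this singleton, there is exactly one representative per plateau. It lies within $1/2$ of that plateau, since $W/4>1.35\lambda$.

Call the segmentation *aligned* if each plateau lies wholly in the segment that serves it. If it is not aligned, reassign every point to its nearest representative. The values are sorted, so this gives a segmentation with each plateau whole and in its own segment. The cost drops by at least $(7/2)^2-(1/2)^2>\gamma$. It therefore suffices to treat segmentations of this form.

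For these, the excess is the sum of $J$ over the plateaus with two extra points, minus $J(2,1)$ if $-G$ is not alone. Suppose that $-G$ is alone and some link goes right. The last such link creates a term of at least $J(2,1)\ge\gamma$. Suppose that $-G$ is not alone and some link goes left. The first such link creates a term of at least $J(2,2)\ge J(2,1)+\gamma$. The remaining cases are the open and closed segmentations. □

Let $\ell=\Theta(G^4)$ be the least even integer with $\ell\ge\lambda/\gamma$. Choose $a>0$ with $a^2=\lambda(1-\beta/\ell)$ for some $\beta\in[0.7,0.75]$. The *comb* is the sequence $a,-a,\dots,a,-a$ of length $\ell$. The *extended comb* has one more point, of value $0$, at the end. For either sequence, the *excess* of a segmentation is its energy minus the energy of the segmentation into singletons.

LEMMA 5.2. *On the comb, every segmentation other than the one into singletons has excess at least $\lambda/5$. On the extended comb, a single segment has excess $-\beta\lambda$, every segmentation has excess at least $-(\beta+0.05)\lambda$, and every segmentation with more than $\ell/2$ segments has excess at least $-0.6\lambda$.*

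*Proof.* Excess is additive over segments. Let $o(s)$ be $1$ for odd $s$ and $0$ for even $s$. A segment of $s$ points of the comb costs $a^2(s-o(s)/s)$, so it contributes
$$\lambda-\beta\lambda s/\ell-a^2o(s)/s.$$
This is $0$ for $s=1$ and at least $\lambda/4$ for even $s$. For $3\le s\le\ell$, convexity and $\ell\ge20$ give $\beta s/\ell+1/s\le0.8$, so the contribution is at least $\lambda/5$.

The segment containing $0$ and $s$ other points contributes
$$-\beta\lambda s/\ell-a^2o(s)/(s+1).$$
This is $0$ for $s=0$ and $-\beta\lambda$ for $s=\ell$. By convexity, $\beta s/\ell+1/(s+1)$ is at most $\beta+0.05$ on $[1,\ell]$ and at most $0.6$ on $[1,\ell/2]$. If there are more than $\ell/2$ segments, then $s\le\ell/2$. □

**5.2 The hard sequence.**

THEOREM 5.1. *For $E_2$, every sufficiently small $\epsilon$ and every sufficiently large $k$, there are one-dimensional sequences $T$ and $T'$, where $T'$ is $T$ with one point appended, with the following property. Any $(1+\epsilon)$-approximate $k$-segmentations $S$ of $T$ and $S'$ of $T'$ satisfy*
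$$|S\triangle S'|=\Omega(\min\{k,\epsilon^{-3/2}\}).$$
*The values can be taken to be integers. The values and the length are bounded by a polynomial in $k$.*

*Proof.* Take the largest $G$ with $40\ell\le1/\epsilon$ and $\ell(q+2)\le k$. Then $\ell q=\Theta(G^6)=\Theta(\min\{k,\epsilon^{-3/2}\})$.

Let $T$ consist of $k-\ell(q+2)$ single points, then $\ell$ chains, and then the comb. In $T'$ the comb is extended. Add $iG^4$ to all values in the $i$-th of these parts.

Each sequence has a *benchmark* segmentation with exactly $k$ segments. For $T$, all chains are closed and the comb is split into singletons. For $T'$, one chain is closed, the others are open, and the extended comb is one segment. Both benchmarks cost at most $2\ell\lambda=O(G^6)$. So a $(1+\epsilon)$-approximate solution costs at most $\lambda/20$ more than the benchmark. In particular, none of its segments meets two parts, as that would cost $\Omega(G^8)$.

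Let such a solution have $s\le k$ segments, total excess $X\ge0$ on the chains, and excess $Y$ on the comb. Let $Y_0$ be the excess of the benchmark on the comb. Writing costs in terms of energies gives
$$X+Y+\lambda(k-s)\le Y_0+\lambda/20. \tag{5.1}$$

For $T$ we have $Y_0=0$. By (5.1) and Lemma 5.2, the comb is split into singletons, $s=k$, and $X\le\lambda/20$. The chains thus have $\ell(q+1)$ segments in total. By Lemma 5.1, each has exactly $q+1$.

For $T'$ we have $Y_0=-\beta\lambda$, so $Y\le-0.65\lambda$. By Lemma 5.2, the extended comb has at most $\ell/2$ segments, and $X+\lambda(k-s)\le\lambda/10$. Hence $s=k$. By Lemma 5.1, at least $\ell/2$ chains have $q+2$ segments.

In either solution, at most $\lambda/(10\gamma)\le\ell/10$ chains are neither open nor closed. So at least $0.3\ell$ chains are closed in $S$ and open in $S'$. In each of them, $S$ has a boundary in the gap before every link, and $S'$ has none there. Thus $|S\triangle S'|\ge0.3\,\ell q$.

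The admissible values of $a$ form an interval of length $\Omega(G^{-3})$, so we can take $a$ to be a multiple of $G^{-4}$. Multiplying all values by $G^4$ makes them integers. □

An adversary can append and delete this point repeatedly. The bound therefore holds for the amortized recourse of every algorithm, even one with unlimited time that knows all updates in advance. For $E_2$, Corollary 4.1 is thus optimal up to a constant factor. For $k\ge\epsilon^{-3/2}$, the recourse in Theorem 4.2 is optimal up to the factor $\log^{5/2}k$.

## 6 Applications to other segmentation problems

In *segmented regression*, a point carries a vector $z=(x,y)\in\{0,\dots,U\}^{d+1}$, and
$$F_A(\mu)=\sum_{(x,y)\in A}(y-\langle x,\mu\rangle)^2.$$
This includes least-squares fitting by piecewise polynomials without continuity constraints.

THEOREM 6.1. *Theorems 3.1 and 3.2 hold for segmented regression, with time and space bounds multiplied by $\mathrm{poly}(d)$.*

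*Proof.* Let $M_A=\sum_{z\in A}zz^\top$. Then $F_A(\mu)=v^\top M_Av$ with $v=(-\mu,1)$, so these matrices replace the counts and sums. In the signature, describe a head or tail $A$ by the rank of $M_A$ and the class of the product $\pi_A$ of its nonzero eigenvalues.

Suppose that $A\subseteq A'$ have the same description. Then $M_A\preceq M_{A'}$, and the two matrices have the same range. On this range, the eigenvalues of $M_A^{-1/2}M_{A'}M_A^{-1/2}$ are at least 1, and their product is at most $1+\xi$. Hence $F_{A'}\le(1+\xi)F_A$. This replaces Lemma 3.1.

The number $\pi_A$ is a sum of principal minors, so it is a positive integer. It is at most $(n(d+1)U^2)^{d+1}$. A nonzero cost is a ratio of integer Gram determinants, so it is at least $(nU^2)^{-d}$. The numbers of classes and the required precision thus grow by a factor of $\mathrm{poly}(d)$. The rest of the proofs is unchanged. □

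The repair theorem does not extend. Consider fitting $k$ lines to the points $(i,i^2)$ for $1\le i\le2k$. The only solution of cost zero groups them into consecutive pairs. Deleting the first point and appending the next one moves all its boundaries. So for linear pieces, any finite approximation factor requires recourse $\Omega(k)$.

## 7 Conclusions

We have shown that divide-and-segment can be carried out with summaries whose size is independent of $k$. For bounded integer data and the $E_1$ and $E_2$ errors, this lets us maintain a $(1+\epsilon)$-approximate $k$-segmentation in amortized time $\tilde O(d)$. For $E_2$, we determined the number of boundaries that must move per update up to a factor of $\log^{5/2}k$.

The polynomial hidden in $\tilde O$ has high degree, and we make no claim about practical speed. It remains open whether the logarithmic factor in the recourse is needed, whether the recourse bound can be made worst-case, and whether the lower bound holds for $E_1$.
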